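# An Uncertainty Principle for Geometric and Information Compression of Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic representation $Z$ can be compressed in two senses: the conditional mutual information (MI) $I(X;Z|Y)$ can be small, or its samples can cluster by class, which makes the neural collapse statistic NC small. Adilova et al. observed a negative, nonlinear correlation between the two that can change sign, and conjectured that generalization is a confounder. We show that the two kinds of compression compete, and that the classification error is the exchange rate. For every distribution with $c$ classes and Bayes error $\varepsilon^*$, the least MI compatible with $\mathrm{NC}\le N$ is $\varepsilon^*(\log(1/N)+O(\log c))$. This holds for all $N$ between eight times the Bayes classifier's largest class-wise error and $1$. For Gaussian encoders and two classes, the boundary becomes an exact hyperbola as the error tends to zero. For noiseless binary labels and $n$ training examples, the role of $\varepsilon^*$ is taken, in the worst case and up to constants, by the VC dimension divided by $n$. Finally, for balanced classes and small Bayes error, global minimizers of the conditional entropy bottleneck show both signs of correlation, with NC measured at the decoder output. The results concern attainable values and global minimizers, not the dynamics of training.

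## 1 Introduction

Many explanations of generalization in deep neural networks start from the idea that a good hidden representation is a compressed one. In the geometric version of this idea, the inputs of each class are mapped to a tight cluster, as in neural collapse [14]. In the information-theoretic version, the representation retains little about the input beyond its label, as in the information bottleneck [17] and the conditional entropy bottleneck (CEB) [5].

The two versions have often been treated as one phenomenon [7,8]. Adilova et al. [2] tested this view on several hundred networks and mostly found the opposite: models with tighter clusters had larger estimated MI. The relation was nonlinear, and in some training regimes its sign was reversed. They suggested generalization as a common cause and left open how the three quantities depend on each other.

A toy example shows where a conflict can come from. Take two equally likely classes and a classifier that errs with small probability $\varepsilon$ on each. Let $Z$ be its prediction, flipped independently with probability $\theta$, where $\varepsilon\ll\theta\ll1$. Then $\mathrm{NC}\approx\theta$ and $I(X;Z|Y)\approx\varepsilon\log(1/\theta)$, so

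$$I(X;Z|Y)\;\approx\;\text{error}\times\log\frac1{\mathrm{NC}}. \tag{1}$$

A misclassified input lands outside its own cluster. The tighter that cluster is, the more this event reveals about the input. Noise hides the errors, but only by loosening the clusters.

We prove that (1) describes the best trade-off for arbitrary data, over all encoders and all latent dimensions. Our contributions are:

1. We determine the boundary of the attainable MI–NC region. For $\mathrm{NC}\le1$, down to a multiple of the class-wise Bayes errors, it is (1) up to an additive $O(\varepsilon^*\log c)$ (Theorem 1).
2. For the worst-pair version of NC, we convert compressed representations into accurate classifiers and back, losing only universal constants. For small NC this characterizes the boundary with no dependence on $c$ (Theorem 2).
3. For Gaussian encoders, which include CEB models and a Gaussian dropout layer, we prove a stronger bound in terms of the error with the noise switched off. For two classes and vanishing error we find the exact constant (Theorem 3).
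4. We show that finite samples force the conflict even for noiseless binary labels, with matching minimax bounds (Theorem 4).
5. We derive both signs of the correlation for global minimizers of the CEB objective, for balanced classes and small error (Theorem 5 and Corollary 1).

## 2 Related Work

Goldfeld et al. [8] linked decreasing MI to clustering in networks with a fixed amount of additive noise. In a related setting, Sakamoto and Sato [16] bound the superfluous information from above by the within-class variance. Abrahao [1] bounds within-category dispersion from below by the information that a softmax readout extracts. These results say that little spread implies little information when the noise or the readout scale is held fixed. We let the noise vary and count it as part of the spread, as the toy model of [2] does. The inequality then runs in the other direction.

**Geometry and classification error.** Galanti et al. [6] introduced the statistic used here and bounded the error of the nearest-class-mean classifier with it. We reuse their Chebyshev-type argument. Kawaguchi et al. [10] bound the generalization gap using $I(X;Z|Y)$ together with the information that the encoder holds about the training set. Neither work gives a joint constraint on MI, NC and error.

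**Information bottleneck with few errors.** Witsenhausen and Wyner [19] solved the bottleneck problem for the binary symmetric source, which is the toy example above. Kolchinsky et al. [11] showed that for nearly deterministic labels the bottleneck curve lies within $O(\varepsilon\log(1/\varepsilon))$ of the deterministic one. These are the closest results on the information side. They do not involve the geometry of the representation.

**Methods.** Lower bounds on divergences in terms of means and variances are classical; see [12], and the thermodynamic uncertainty relation [3], from which we borrow the name. Our lower bounds combine Fano's method with tensorization [15]. Our noise mechanism is randomized response [18], driven by a geometrically stopped random walk as in PageRank [13]. The hard distributions in Theorem 4 are adapted from [4].

## 3 Methodology

We consider an input $X$ in a standard Borel space and a label $Y\in\{1,\dots,c\}$, $c\ge2$, with class probabilities $\pi_i>0$. The distribution is arbitrary and may be the empirical distribution of a dataset. We write $p_i(x)=\mathbb P(Y=i\mid X=x)$, and $\varepsilon^*=\mathbb E[1-\max_ip_i(X)]$ for the Bayes error. We fix a Bayes classifier and let $\varepsilon^*_{\max}$ be its largest class-conditional error.

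An *encoder* draws $Z\in\mathbb R^d$ from a law $Q_x$ given $X=x$, conditionally independently of $Y$. The dimension is arbitrary, and we assume $\mathbb E\|Z\|^2<\infty$. Logarithms are natural, and $C$ denotes a universal constant.

### 3.1 Measuring Both Kinds of Compression

Let $P_i$ be the law of $Z$ given $Y=i$, with mean $\mu_i$ and variance $V_i=\mathbb E[\|Z-\mu_i\|^2\mid Y=i]$. Information compression is measured by

$$I=I(X;Z|Y)=\sum_i\pi_iI_i,\qquad I_i=\mathbb E[\mathrm{KL}(Q_X\|P_i)\mid Y=i].$$

Geometric compression is measured by the statistic of [2,6] and by its worst-pair version,

$$\mathrm{NC}=\frac1{c(c-1)}\sum_{i\ne j}\frac{V_i}{\|\mu_i-\mu_j\|^2},\qquad \nu=\max_{i\ne j}\frac{V_i}{\|\mu_i-\mu_j\|^2}.$$

Both are infinite if two class means coincide. They agree for a regular simplex with equal variances, and always

$$\mathrm{NC}\le\nu\le c^2\,\mathrm{NC}. \tag{2}$$

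The boundary of the attainable region is $I^*(N)=\inf\{I:\nu\le N\}$ for $N>0$, where the infimum is over all encoders.

### 3.2 Locating the Boundary

**Theorem 1 (Uncertainty Principle).** *Let $N>0$.*

*(a) If an encoder has $\nu\le N$, then $\varepsilon^*\le4N$ and*

$$I\ \ge\ \frac{\varepsilon^*}m\log\frac m{16N}\qquad\text{for every integer }m\ge1.$$

*(b) If $\varepsilon^*_{\max}\le\min(N,1)/8$, then*

$$\varepsilon^*\log\frac1{16N}\ \le\ I^*(N)\ \le\ \varepsilon^*\log\frac{8c}N\qquad\text{for }N\le1,$$

$$\frac{\varepsilon^*}{45N}\ \le\ I^*(N)\ \le\ \frac{2\varepsilon^*\log(8c)}N\qquad\text{for }N\ge1.$$

*Proof sketch.* The average of $m$ independent draws from $P_i$ falls into a ball around $\mu_i$ with probability at least $1-4N/m$, and these balls are disjoint. An ambiguous input cannot send its averages into the balls of all its possible labels. It therefore pays about $\frac1m\log(m/N)$ per unit of error.

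For the upper bound, we perturb the Bayes prediction with a random walk that imitates the classifier's own mistakes. The full proof is in Appendix B.

*Remark.* By (2), in the first range of (b) the least MI subject to $\mathrm{NC}\le N$ is also $\varepsilon^*(\log(1/N)+O(\log c))$. The leading term depends on the data only through the Bayes error. For balanced classes $\varepsilon^*_{\max}\le c\,\varepsilon^*$, so (b) reaches within a factor $32c$ of the level $\varepsilon^*/4$ below which no encoder exists.

### 3.3 Converting Representations into Classifiers and Back

Theorem 1 leaves a gap involving $\log c$, and it says nothing when the Bayes error is zero. Both points are addressed by working with the error of a classifier read off the encoder.

A *classifier* is a measurable map $h$ from inputs to $\{0,1,\dots,c\}$, where $0$ means abstention. Let $\varepsilon_i=\mathbb P(h(X)\ne i\mid Y=i)$, so that abstentions count as errors. Let $H_i$ be the entropy of $h(X)$ given $Y=i$ and $h(X)\ne i$, with $H_i=0$ if $\varepsilon_i=0$. Define

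$$\Gamma_i(h,N)=\varepsilon_i\,\frac{H_i+\log(2+1/N)}{1+N}.$$

This cost depends only on $N$ and the confusion matrix of $h$.

**Theorem 2 (Joint Compression and Accurate Classification).** *Let $N>0$.*

*(a) For every encoder with $\nu\le N$ there is a classifier $h$, determined by the encoder, its class means and $N$, such that $\Gamma_i(h,N)\le768\,I_i$ for all $i$. If $N\le1/64$, then also $\varepsilon_i\le8N$ for all $i$.*

*(b) For every classifier $h$ with $\max_i\varepsilon_i\le\min(N,1)/8$ there is an encoder, depending on $x$ only through $h(x)$, such that $\nu\le N$ and $I_i\le6\,\Gamma_i(h,N)$ for all $i$.*

*Consequently, let $\Gamma^*(N)$ be the infimum of $\sum_i\pi_i\Gamma_i(h,N)$ over classifiers with $\max_i\varepsilon_i\le8N$. For every distribution and every $N\le1/64$,*

$$\tfrac16\,I^*(64N)\ \le\ \Gamma^*(N)\ \le\ 768\,I^*(N).$$

*Proof sketch.* The classifier averages $\lceil64N\rceil$ draws of the encoder and reports the ball that this average hits with probability above $1/2$, if there is one. The wrong balls share a small total probability under each class. Spreading confident errors over many of them therefore costs their entropy. Part (b) uses the random walk again. See Appendix C.

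*Remark.* The dependence on $c$ in Theorem 1 is real. Take balanced classes, $N\le1/64$ and $\varepsilon^*\le N/16$.

- If $X$ either equals $Y$ or is erased independently of $Y$, abstaining on erasures gives $H_i=0$. Hence $I^*(N)$ has order $\varepsilon^*\log(1/N)$.
- If $X$ is a clean label that is flipped uniformly to produce $Y$, the only admissible classifier is the identity, with $H_i=\log(c-1)$. Hence $I^*(N)$ has order $\varepsilon^*\log(c/N)$.

### 3.4 Restricting to Gaussian Noise

An encoder is *Gaussian* if $Q_x=\mathcal N(f(x),\Sigma(x))$, with arbitrary and possibly singular $\Sigma(x)$. This covers CEB encoders. It also covers a deterministic network followed by one Gaussian dropout layer and an affine map. The *noise-free classifier* assigns $x$ to a class whose mean is nearest to $f(x)$.

**Theorem 3 (Gaussian Noise Gives a Hyperbola).** *Let $N>0$.*

*(a) Every Gaussian encoder with $\nu\le N$ satisfies*

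$$I_i\ \ge\ C^{-1}\varepsilon_i\min\Big\{\frac1N,\ \log\frac e{\varepsilon_i}\Big\}\qquad\text{for all }i,$$

*where $\varepsilon_i$ are the class-wise errors of its noise-free classifier.*

*(b) Every classifier that never abstains and has $\max_i\varepsilon_i\le\min(N,1)/128$ is the noise-free classifier of a Gaussian encoder with $\nu\le N$ and*

$$I_i\ \le\ 64\lceil\log_2c\rceil\,\varepsilon_i\min\Big\{\frac1N,\ \log\frac e{\varepsilon_i}\Big\}\qquad\text{for all }i.$$

*(c) Let $c=2$, and fix $N$ and $\pi_0>0$. Let $b=\mathbb E[p_1(X)p_2(X)]>0$ be the optimal Brier score, and let $I_G^*(N)$ be the infimum of $I$ over Gaussian encoders with $\nu\le N$. Uniformly over distributions with $\pi_1,\pi_2\ge\pi_0$,*

$$I^*_G(N)=(1+o(1))\,\frac b{2N}\qquad\text{as }b\to0.$$

*Proof sketch.* If $I_i$ is small, most inputs of class $i$ are encoded by Gaussians close to $P_i$. The class then has Gaussian tails, apart from a mass of order $I_i$. A misclassified input puts half of its mass into this tail. See Appendix D.

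*Remark.* Since $\varepsilon^*/2\le b\le\varepsilon^*$, Gaussian noise pays order $1/N$ per error in this limit. The best noise pays only order $\log(1/N)$ for small $N$.

## 4 Trained Models

We now apply these bounds to encoders produced by learning. The analysis is theoretical throughout.

### 4.1 Encoders Learned from Finite Samples

With noiseless labels, the encoder $Z=Y$ has $I=\mathrm{NC}=0$, and a model that fits the training labels can reproduce this on the training set. On unseen data the conflict returns.

Fix a class of binary concepts with VC dimension $D$, $3\le D<\infty$, satisfying the usual measurability conditions. Call a distribution *admissible* if it is labelled by one of these concepts and both classes have probability at least $1/4$. Below, $I$ and $\nu$ are population values for the learned encoder.

**Theorem 4 (The Price of Generalization).** *Let $n\ge D$ and $N>0$.*

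*(a) For every algorithm that maps $n$ examples to an encoder, there is an admissible distribution on which, with probability at least $1/6$,*

$$\nu>N\qquad\text{or}\qquad I>C^{-1}\frac Dn\log\Big(1+\frac1N\Big).$$

*(b) If $\min(N,1)\ge CD/n$, there is an algorithm that on every admissible distribution achieves, with probability at least $0.99$,*

$$\nu\le N\qquad\text{and}\qquad I\le C\,\frac Dn\log\Big(1+\frac1N\Big).$$

*Proof sketch.* On the hard distributions, one encoder cannot be compressed in both senses under two labelings that differ on all unseen points. The sample does not distinguish these labelings. For (b), we add noise to the output of an optimal PAC learner. See Appendix E.

### 4.2 CEB-trained Encoders

With the optimal decoder, the CEB objective in the parameterization of [2] is

$$\mathcal L_\beta=I(X;Z|Y)+\beta H(Y|Z).$$

It is invariant under bijections of $Z$, while NC is not. We therefore measure geometry at the decoder output $S=(\mathbb P(Y=i\mid Z))_{i\le c}$.

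**Theorem 5 (Location of the CEB Optimum).** *Let the classes be equally likely, and let $\varepsilon^*>0$ and $\beta>0$. Suppose that $\Lambda=\log(\beta/\varepsilon^*)\ge2$ and that $\Lambda\ge6\eta$, where $\eta=\log(c(1+\beta)\Lambda)$. Then every encoder whose objective is within $\varepsilon^*$ of the infimum over all encoders satisfies*

$$\varepsilon^*(\Lambda-4\eta)\le I\le\varepsilon^*(1+\beta)(\Lambda+6\eta),\qquad \Big|\log\frac1{\mathrm{NC}(S)}-\Lambda\Big|\le12\eta .$$

*Proof sketch.* The random walk encoder bounds the objective from above. A small cross-entropy forces $S$ to collapse, and Theorem 1 turns this into a lower bound on $I$. See Appendix F.

**Corollary 1 (Both Signs Occur).** *Fix $c$ and $k\ge2$, and consider encoders as in Theorem 5. For all sufficiently small $\varepsilon>0$, the rank correlation between $I$ and $\mathrm{NC}(S)$ is*

- *$-1$, if the data are fixed with Bayes error $\varepsilon$ and $\beta$ runs through $\varepsilon^{a_1},\dots,\varepsilon^{a_k}$, for fixed distinct $a_j\in(0,1)$;*
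- *$+1$, if $\beta>0$ is fixed and the data run through any distributions with Bayes errors $\varepsilon,\varepsilon^2,\dots,\varepsilon^k$.*

*Proof.* In both cases $\eta=O(\log\log(1/\varepsilon))=o(\Lambda)$. In the first case, $I/\varepsilon$ and $\log(1/\mathrm{NC}(S))$ both equal $(1-a_j+o(1))\log(1/\varepsilon)$. In the second, $I$ and $\mathrm{NC}(S)$ both equal $\varepsilon^{j+o(1)}$. ∎

The first sweep has $\beta<1$. The experiments in [2] use $\beta\ge2$ and Gaussian encoders. They also replace $I$ by its upper bound $R=\mathbb E\,\mathrm{KL}(Q_X\|q_Y)$, where the $q_i$ are nondegenerate Gaussians. For this setting we have a general inequality and a solvable case.

**Proposition 1 (The Variational Objective).**

*(a) Every Gaussian encoder with $\nu\le N$ and noise-free error $\varepsilon=\sum_i\pi_i\varepsilon_i$ has $R\ge\varepsilon/(8N)$, for all choices of the $q_i$.*

*(b) Let $X$ be a uniform bit and let $Y$ be $X$ flipped with probability $\varepsilon$. Minimize $R+\beta H(Y|Z)$, to within $\varepsilon$, over scalar nondegenerate Gaussian encoders and Gaussian $q_i$. If $\varepsilon\to0$, $\Lambda=\log(\beta/\varepsilon)\to\infty$ and $\varepsilon\Lambda\to0$, then*

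$$R=(4+o(1))\,\varepsilon\Lambda,\qquad \mathrm{NC}(Z)=\frac{1+o(1)}{8\Lambda}.$$

The proof is in Appendix G. In case (b), both conclusions of Corollary 1 hold for $R$ and $\mathrm{NC}(Z)$. Any fixed distinct exponents $a_j<1$ are now allowed, which includes large $\beta$.

### 4.3 Observations

The minimizers in Section 4.2 move in two ways. Changing $\beta$ at fixed error moves them along a decreasing curve, which produces a negative and nonlinear correlation. Changing the error at fixed $\beta$ moves MI and NC in the same direction, which produces a positive one. For these models the error is a common cause of both quantities, in line with the conjecture of [2]. The relevant quantity is the error itself rather than the gap between training and test error.

The variational estimate can also overstate MI by an unbounded factor. Apply Theorem 3(b) with all $\varepsilon_i=\varepsilon$ and $N=128\varepsilon$. Then $I\to0$ as $\varepsilon\to0$, while Proposition 1(a) gives $R\ge1/1024$. Fitting the Gaussians $q_i$ optimally therefore does not by itself make $R$ tight.

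## 5 Discussion and Conclusion

Whether information compression and geometric compression can occur together is governed by classification error. In the ranges stated above, each error costs about $\log(1/\mathrm{NC})$ nats when clusters are tight and the noise is chosen freely. Under Gaussian noise the cost grows like $1/\nu$ until it saturates. The errors may come from ambiguous labels or from a finite training set. The optimal noise imitates the classifier's confusions, which suggests an alternative to Gaussian bottlenecks.

Our results have limits. They do not constrain the correlation among models far above the boundary, and the dropout estimates reported in [2] lie far above it. The sign reversal is proved for global minimizers at small error. For the Gaussian variational objective it is proved only in a binary example. We have thus established the conjectured confounding in these settings, but not for the particular networks trained in [2]. How closely gradient-based training approaches the boundary remains open.

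## References

1. Abrahao, B.: Neural collapse is forbidden: information floors in language models. arXiv:2607.09487 (2026)
2. Adilova, L., Petzka, H., Fischer, A., Geiger, B.C.: Geometric and information compression of representations in deep learning. arXiv:2606.21593 (2026)
3. Barato, A.C., Seifert, U.: Thermodynamic uncertainty relation for biomolecular processes. Phys. Rev. Lett. 114 (2015)
4. Ehrenfeucht, A., Haussler, D., Kearns, M., Valiant, L.: A general lower bound on the number of examples needed for learning. Inf. Comput. 82 (1989)
5. Fischer, I.: The conditional entropy bottleneck. Entropy 22 (2020)
6. Galanti, T., György, A., Hutter, M.: On the role of neural collapse in transfer learning. ICLR (2022)
7. Geiger, B.C.: On information plane analyses of neural network classifiers – a review. IEEE Trans. Neural Netw. Learn. Syst. 33 (2022)
8. Goldfeld, Z., et al.: Estimating information flow in deep neural networks. ICML (2019)
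9. Hanneke, S.: The optimal sample complexity of PAC learning. JMLR 17 (2016)
10. Kawaguchi, K., Deng, Z., Ji, X., Huang, J.: How does information bottleneck help deep learning? ICML (2023)
11. Kolchinsky, A., Tracey, B.D., Van Kuyk, S.: Caveats for information bottleneck in deterministic scenarios. ICLR (2019)
12. Nishiyama, T., Sason, I.: On relations between the relative entropy and χ²-divergence, generalizations and applications. Entropy 22 (2020)
13. Page, L., Brin, S., Motwani, R., Winograd, T.: The PageRank citation ranking. Stanford InfoLab report (1999)
14. Papyan, V., Han, X.Y., Donoho, D.L.: Prevalence of neural collapse during the terminal phase of deep learning training. PNAS 117 (2020)
15. Polyanskiy, Y., Wu, Y.: Information Theory: From Coding to Learning. Cambridge University Press (2025)
16. Sakamoto, K., Sato, I.: Explaining grokking and information bottleneck through neural collapse emergence. arXiv:2509.20829 (2025)
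17. Tishby, N., Pereira, F.C., Bialek, W.: The information bottleneck method. Allerton (1999)
18. Warner, S.L.: Randomized response: a survey technique for eliminating evasive answer bias. J. Am. Stat. Assoc. 60 (1965)
19. Witsenhausen, H.S., Wyner, A.D.: A conditional entropy bound for a pair of discrete random variables. IEEE Trans. Inf. Theory 21 (1975)

## Appendix A. Two Lemmas

We use the following standard facts [15]: additivity, data processing and joint weak lower semicontinuity of KL; Fano's inequality; Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$; and $\int(\sqrt{dQ}-\sqrt{dP})^2\le\mathrm{KL}(Q\|P)$. We also use that $I_i\le\mathbb E[\mathrm{KL}(Q_X\|P)\mid Y=i]$ for every law $P$.

Write $P^{(m)}$ for the law of the average of $m$ independent draws from $P$. Let

$$\Delta_i=\min_{j\ne i}\|\mu_i-\mu_j\|,\qquad A_i=\{z:\|z-\mu_i\|<\Delta_i/2\}.$$

The balls $A_i$ are pairwise disjoint.

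**Lemma 1.** *If $\nu\le N$, then $P_i^{(m)}(A_i^c)\le4N/m$. For all laws $Q,P$ and Borel sets $B$,*

$$m\,\mathrm{KL}(Q\|P)\ \ge\ Q^{(m)}(B)\log\frac1{P^{(m)}(B)}-\log2. \tag{3}$$

*In particular, if $Q^{(m)}(B)\ge\frac12$ and $P^{(m)}(B)\le\delta\le\frac1{16}$, then*

$$m\,\mathrm{KL}(Q\|P)\ \ge\ \tfrac14\log(1/\delta). \tag{4}$$

*Proof.* The first claim is Chebyshev's inequality, since $P_i^{(m)}$ has variance $V_i/m\le N\Delta_i^2/m$.

By additivity and data processing, $m\,\mathrm{KL}(Q\|P)$ is at least the divergence between Bernoulli laws with parameters $s=Q^{(m)}(B)$ and $t=P^{(m)}(B)$. This divergence is at least $s\log(1/t)-\log2$, which is (3). Finally, (4) follows because $\log2\le\frac14\log(1/\delta)$. ∎

For a classifier $h$, put $r_{ij}=\mathbb P(h(X)=j\mid Y=i,\ h(X)\ne i)$, with $r_{i0}=1$ if $\varepsilon_i=0$. Given $\theta\in(0,1)$, run the following walk from $h(X)$. In state $0$ it stops. In a state $i\ge1$ it stops with probability $1-\theta$, and otherwise moves to $j$ with probability $r_{ij}$. Let $T$ be the final state.

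**Lemma 2.** *We have $\mathbb P(T\ne i\mid Y=i)\le\varepsilon_i+\theta$ and*

$$I(X;T|Y=i)\le\varepsilon_i\big(H_i+\log(1/\theta)\big). \tag{5}$$

*If $\max_i\varepsilon_i\le\min(N,1)/8$, there is an encoder depending only on $h(x)$ with $\nu\le N$ and*

$$I_i\le\varepsilon_i\Big(H_i+\log\frac8N\Big)\ \text{ if }N\le1,\qquad I_i\le\frac{2\varepsilon_i(H_i+\log8)}{N+1}\ \text{ if }N\ge1. \tag{6}$$

*Proof.* The walk stops at once with probability at least $1-\theta$, which gives the first claim.

Let $W_j$ be the law of the final state when the walk starts at $j$. For $i\ge1$ we have $W_i=(1-\theta)\delta_i+\theta\sum_jr_{ij}W_j$. Hence $W_i\ge\theta r_{ij}W_j$, and so $\mathrm{KL}(W_j\|W_i)\le\log(1/(\theta r_{ij}))$. Using $W_i$ as the reference law,

$$I(X;T|Y=i)\le\varepsilon_i\sum_jr_{ij}\,\mathrm{KL}(W_j\|W_i),$$

and (5) follows.

Now take $\theta=\min(N,1)/8$ and $t=\min\{1,2/(N+1)\}$. Let $u_1,\dots,u_c$ be the standard basis of $\mathbb R^c$ and $u_0=0$. Set $Z=\xi u_T$ with an independent $\xi\sim\mathrm{Bernoulli}(t)$. Revealing $\xi$ shows that $I_i\le t\,I(X;T|Y=i)$, which gives (6).

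Put $\gamma=2\theta\le\frac14$, so that $\mathbb P(T=i\mid Y=i)\ge1-\gamma$. Comparing coordinates $i$ and $j$ of the class means, and using $\mathbb E[\|Z\|^2\mid Y=i]\le t$, we get

$$\|\mu_i-\mu_j\|^2\ge2t^2(1-2\gamma)^2\ge\frac{t^2}2,\qquad V_i\le t-t^2(1-\gamma)^2\le t-t^2+2\gamma t^2.$$

Therefore $\nu\le2(1/t-1)+4\gamma=N$. ∎

## Appendix B. Proof of Theorem 1

**(a)** The randomized rule that outputs $i$ when $Z\in A_i$ has error at most $4N$ by Lemma 1. Hence $\varepsilon^*\le4N$.

The second claim is trivial if $m\le16N$, so assume that $L=\log(m/(4N))>0$. Fix $x$, and order the classes so that $p_1\ge p_2\ge\cdots$ at $x$. Put $k_i=\mathrm{KL}(Q_x\|P_i)$ and $s_i=Q_x^{(m)}(A_i)$. Then $\sum_is_i\le1$, and (3) with $B=A_i^c$ gives $mk_i\ge(1-s_i)L-\log2$. Since $k_1\ge0$,

$$\begin{aligned}
m\sum_ip_ik_i&\ge p_2\,mk_1+\sum_{i\ge2}p_i\,mk_i\\
&\ge L\Big[(1-p_1)+p_2(1-s_1)-\sum_{i\ge2}p_is_i\Big]-(p_2+1-p_1)\log2\\
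&\ge(1-p_1)(L-2\log2).
\end{aligned}$$

The last step uses $\sum_{i\ge2}p_is_i\le p_2(1-s_1)$ and $p_2\le1-p_1$. Averaging over $X$ gives $mI\ge\varepsilon^*\log(m/(16N))$.

**(b)** For the lower bounds, take $m=1$ if $N\le1$, and $m=\lceil16eN\rceil\le45N$ if $N\ge1$. For the upper bounds, apply (6) to the Bayes classifier, which has $H_i\le\log c$ and $\sum_i\pi_i\varepsilon_i=\varepsilon^*$. ∎

## Appendix C. Proof of Theorem 2

**(a)** Let $m=\lceil64N\rceil$ and $\delta=4N/m\le\frac1{16}$. Define

$$h(x)=j\ \text{ if }Q_x^{(m)}(A_j)>\tfrac12,\qquad h(x)=0\ \text{ if there is no such }j. \tag{7}$$

Fix a class $i$. Put $w_j=P_i^{(m)}(A_j)$ for classes $j\ne i$, and $w_0=\delta$. By Lemma 1, each $w_j$ is at most $\delta$ and their sum is at most $2\delta$.

Suppose $h(x)=j\ne i$. Apply (4) with $B=A_j$ if $j\ge1$, and with $B=A_i^c$ if $j=0$. In both cases $m\,\mathrm{KL}(Q_x\|P_i)\ge\frac14\log(1/w_j)$. By Gibbs' inequality,

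$$mI_i\ \ge\ \frac{\varepsilon_i}4\sum_{j\ne i}r_{ij}\log\frac1{w_j}\ \ge\ \frac{\varepsilon_i}4\big(H_i+\log M\big),\qquad M=\frac1{2\delta}=\frac m{8N}.$$

We have $M\ge8$ and $1/N\le8M$, so $2+1/N\le M^3$. Together with $m\le64(1+N)$, this gives $\Gamma_i(h,N)\le768\,I_i$.

If $N\le1/64$, then $m=1$ and $\mathbb E[Q_X(A_i^c)\mid Y=i]=P_i(A_i^c)\le4N$. Markov's inequality gives $\varepsilon_i\le8N$.

**(b)** This follows from (6). For $N\le1$ use $8/N\le(2+1/N)^2$ and $1+N\le2$. For $N\ge1$ use $8\le(2+1/N)^3$.

For the final display, apply (a) at level $N$ and (b) at level $64N$, and note that $\Gamma_i(h,\cdot)$ is nonincreasing. ∎

## Appendix D. Proof of Theorem 3

**(a)** Fix $i$ and translate so that $\mu_i=0$. Write $P=P_i$, $V=V_i$, $\rho=\Delta_i/2$ and $k(x)=\mathrm{KL}(Q_x\|P)$. Then $\rho^2\ge V/(4N)$. Every input that is not assigned to class $i$ has $\|f(x)\|\ge\rho$. We may assume $\varepsilon_i>0$, which implies $V>0$, and $a:=I_i/\varepsilon_i<\infty$.

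*Step 1: inputs with small divergence.* Call $x$ regular if $k(x)\le1/288$. Let $M=\|f(x)\|^2+\operatorname{tr}\Sigma(x)$ be the second moment of $Q_x$. Its fourth moment is

$$M^2+2\operatorname{tr}(\Sigma^2)+4f^\top\Sigma f\le3M^2.$$

If $M>0$, the Paley–Zygmund inequality gives $Q_x(\|z\|^2>M/2)\ge1/12$. Under $P$, the same event has probability at most $2V/M$. For regular $x$ the two probabilities differ by at most $1/24$, by Pinsker's inequality. Hence $M\le48V$.

By the Cauchy–Schwarz inequality, for regular $x$,

$$\|f(x)\|^2=\Big\|\int z\,d(Q_x-P)\Big\|^2\le\int(\sqrt{dQ_x}-\sqrt{dP})^2\cdot2(M+V)\le98\,V\,k(x).$$

Every misclassified input, regular or not, therefore has $k(x)\ge\min\{1,1/N\}/392$. Thus

$$a\ge\min\{1,1/N\}/392. \tag{8}$$

*Step 2: the tail of the class.* Let $x$ be regular, let $\bar M=48V$, and let $\lambda_l$ be the eigenvalues of $\Sigma(x)$. We use $\|z\|^2\le2\|f\|^2+2\|z-f\|^2$, and $(1-u)^{-1/2}\le e^u$ for $0\le u\le\frac12$, to get

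$$\int e^{\|z\|^2/(8\bar M)}\,dQ_x\le e^{\|f\|^2/(4\bar M)}\prod_l\Big(1-\frac{\lambda_l}{2\bar M}\Big)^{-1/2}\le e^{1/2}<2.$$

Hence $Q_x(\|z\|\ge\rho)\le2e^{-1/(1536N)}$. Within class $i$, the irregular inputs have probability at most $288I_i$. Therefore

$$q:=P(\|z\|\ge\rho)\le288\,a\,\varepsilon_i+2e^{-1/(1536N)}.$$

*Step 3: the cost of an error.* If $\|f(x)\|\ge\rho$, then $Q_x(\|z\|\ge\rho)\ge\frac12$ by symmetry about the mean. So (3) with $m=1$ gives $a\ge\frac12\log(1/(4q))$.

Put $\tau=\min\{1/N,\log(e/\varepsilon_i)\}$, so that $\varepsilon_i\le e^{1-\tau}$. Then

$$e^{-2a}\le4q\le(1152e\,a+8)\,e^{-\tau/1536}\le e^{a+9-\tau/1536},$$

and hence $\tau\le1536(3a+9)$. If $\tau\le1$, then (8) gives $\tau\le392a$. If $\tau>1$, then (8) gives $1\le392a$, so again $\tau\le Ca$.

**(b)** Let $d=\lceil\log_2c\rceil$. A maximal $\frac12$-separated subset of the unit ball of $\mathbb R^d$ has at least $2^d\ge c$ points, by comparison of volumes. Choose $v_1,\dots,v_c$ from it. Set $Z=v_{h(X)}+sG$, where $G$ is standard Gaussian and $s^2=N/(32d)$.

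Then $\|\mu_i-v_i\|\le2\varepsilon_i\le\frac18$. So the noise-free classifier is $h$, and $\Delta_i\ge\frac14$. Also $V_i\le4\varepsilon_i+ds^2\le N/16$, and therefore $\nu\le N$.

The reference law $\mathcal N(v_i,s^2\mathrm{Id})$ gives $I_i\le2\varepsilon_i/s^2=64d\,\varepsilon_i/N$. Moreover,

$$I_i\le H(h(X)\mid Y=i)\le\varepsilon_i\log(ec/\varepsilon_i)\le2d\,\varepsilon_i\log(e/\varepsilon_i).$$

**(c)** *Upper bound.* Let $Z=p_2(X)+sG$ and $Y'=Y-1$, so that $\mathbb E(p_2(X)-Y')^2=b$. The reference laws $\mathcal N(Y',s^2)$ give $I\le b/(2s^2)$. The class means are within $\sqrt{b/\pi_0}$ of $0$ and $1$, and the variances are at most $s^2+b/\pi_0$. So $\nu\le N$ holds for a choice $s^2=N-o(1)$.

*Lower bound.* Suppose that the bound fails. Then there is a sequence of distributions with $b_n\to0$, and of Gaussian encoders with $\nu\le N$, along which $I/b_n$ converges to a limit below $1/(2N)$.

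Project onto the line through the class means and rescale. This keeps the encoders Gaussian and does not increase $I$. The class laws $P_{1,n},P_{2,n}$ now have means $0,1$ and variances at most $N$. Along a subsequence they converge weakly to laws $P_1,P_2$ with the same means and with variances at most $N$.

Since $I_i\le I/\pi_0\to0$, Pinsker's inequality shows that $P_{i,n}$ is within $o(1)$ in total variation of some Gaussian. So $P_1$ and $P_2$ are Gaussian, possibly degenerate. For a Gaussian $Q$ with mean $u$ it follows that

$$\sqrt{\mathrm{KL}(Q\|P_1)}+\sqrt{\mathrm{KL}(Q\|P_2)}\ \ge\ \frac{|u|+|1-u|}{\sqrt{2N}}\ \ge\ \frac1{\sqrt{2N}}.$$

Let $g_n$ be the infimum of the left side over Gaussian $Q$, with $P_{i,n}$ in place of $P_i$. Any sequence of Gaussians with bounded divergence from $P_{1,n}$ is tight by (3), and its limit points are Gaussian. Lower semicontinuity therefore gives $\liminf g_n\ge1/\sqrt{2N}$.

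Finally, the Cauchy–Schwarz inequality gives $p_1k_1+p_2k_2\ge p_1p_2(\sqrt{k_1}+\sqrt{k_2})^2$ for $k_1,k_2\ge0$. Applying this with $k_i=\mathrm{KL}(Q_x\|P_{i,n})$ and averaging, we get $I\ge b_ng_n^2$. This is a contradiction. ∎

## Appendix E. Proof of Theorem 4

Write $\psi=\log(1+1/N)$.

**Lemma 3.** *Let two points $x_1,x_2$ each have probability at least $\frac14$. Let $\sigma,\sigma'$ be binary labelings with $\sigma(x_i)=\sigma'(x_i)=i$. Suppose that one encoder has $\nu\le N$ and $I\le\tau$ under both labelings. There is a universal $C_1$ such that $\tau\le\psi/C_1$ implies $\mathbb P(\sigma(X)\ne\sigma'(X))\le C_1\tau/\psi$.*

*Proof.* Primes refer to $\sigma'$. Let $\Delta,\Delta'$ be the distances between the two class means, and let $A_1,A_2$ be the balls for $\sigma$. We find $m$ and $\delta\le\frac1{16}$ such that

$$P_i^{(m)}(A_i^c)\le\delta,\qquad (P_i')^{(m)}(A_i^c)\le\delta,\qquad \frac m{\log(1/\delta)}=O(1/\psi). \tag{9}$$

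By (4), the single classifier (7) then has error at most $4m\tau/\log(1/\delta)$ under each labeling. This proves the lemma.

*Case $N\le2^{-12}$.* Let $f_i$ be the mean of $Q_{x_i}$. Since $x_i$ has mass at least $\frac14$, we have $\|f_i-\mu_i\|\le2\sqrt N\Delta$ and $\|f_i-\mu_i'\|\le2\sqrt N\Delta'$. Hence $\|\mu_i-\mu_i'\|\le(\Delta+\Delta')/32$. The triangle inequality now gives $\Delta'\le2\Delta$, and then $\|\mu_i-\mu_i'\|\le\Delta/4$. By Chebyshev's inequality, $P_i'(A_i^c)\le16V_i'/\Delta^2\le64N$. So (9) holds with $m=1$ and $\delta=64N\le\sqrt N$.

*Case $N>2^{-12}$.* Take $m=\lceil128N\rceil$, so that $P_i^{(m)}(A_i^c)\le\frac1{32}$. Since $\psi\le1/N$, we have $m\psi\le4224$. Both $\mathrm{KL}(Q_{x_i}\|P_i)$ and $\mathrm{KL}(Q_{x_i}\|P_i')$ are at most $4\tau$. By Pinsker's inequality, the $m$-fold products of $P_i$ and $P_i'$ are within $2\sqrt{2m\tau}$ in total variation. This is at most $\frac1{32}$ if $C_1$ is large. So (9) holds with $\delta=\frac1{16}$. ∎

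**(a)** Take a shattered set $x_1,\dots,x_D$. Give mass $1/(2n)$ to each of $x_3,\dots,x_D$, and split the remaining mass equally between $x_1$ and $x_2$. Label $x_1,x_2$ by $1,2$, and label the other points independently and uniformly at random. Every resulting distribution is admissible.

The expected number of the $D-2$ light points that appear in the sample is at most $(D-2)/2$. By Markov's inequality, with probability at least $\frac13$ more than $(D-2)/4$ of them are unseen. The unseen light points then have total mass at least $D/(24n)$.

Condition on such a sample and on the algorithm's randomness, which fixes the encoder. Call a labeling good if it gives $\nu\le N$ and $I\le\tau:=D\psi/(Cn)$, where $C>24C_1$. The labels of the unseen light points are still uniform, so flipping all of them preserves the conditional distribution. By Lemma 3, a labeling and its flip cannot both be good.

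The labeling is therefore good with conditional probability at most $\frac12$. The failure probability is at least $\frac16$ on average over labelings, and hence for some fixed labeling.

**(b)** Hanneke [9] gives a learner for the realizable case whose error is $O((D+\log(1/\delta))/n)$ with probability $1-\delta$. Take $\delta=0.01$. The class-wise errors are at most four times the total error, and so at most $\min(N,1)/8$ if $C$ is large.

Apply Lemma 2 with $r_{12}=r_{21}=1$. Its proof allows any choice of $r_{i\cdot}$ when $\varepsilon_i=0$, so this choice is always valid and needs no knowledge of the distribution. Here $H_i=0$, and (6) gives $\nu\le N$ and $I=O(D\psi/n)$. ∎

## Appendix F. Proof of Theorem 5

Write $\varepsilon=\varepsilon^*$, and note that $\eta\ge\log4>1$.

*The objective.* Run the walk of Lemma 2 from the Bayes classifier with $\theta=\varepsilon/(\beta\Lambda)=e^{-\Lambda}/\Lambda$. By (5), $I(X;T|Y)\le\varepsilon(\Lambda+\eta)$.

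The function $\varphi(u)=u\log(ec/u)$ is increasing and subadditive on $[0,c]$. Since $\mathbb P(T\ne Y)\le\varepsilon+\theta$, Fano's inequality gives $H(Y|T)\le\varphi(\varepsilon)+\varphi(\theta)$. Moreover,

$$\beta\varphi(\theta)=\frac\varepsilon\Lambda\big(\Lambda+1+\log(c\Lambda)\big)\le3\varepsilon,$$

$$\beta\varphi(\varepsilon)=\beta\varepsilon(\Lambda+1+\log c-\log\beta)\le\beta\varepsilon(\Lambda+1+\eta)+\varepsilon.$$

Every encoder as in the theorem therefore satisfies

$$I+\beta H(Y|Z)\le\varepsilon(1+\beta)(\Lambda+6\eta)\le2\varepsilon(1+\beta)\Lambda. \tag{10}$$

This proves the upper bound on $I$.

*Collapse of $S$.* Because $S$ is the posterior, $\mathbb E\|S-u_Y\|^2=\mathbb E(1-S_Y)\le H(Y|Z)$. By (10) and class balance,

$$\mathbb E[\|S-u_i\|^2\mid Y=i]\le\kappa:=2e^{\eta-\Lambda}\le\tfrac1{32}.$$

So the class variances of $S$ are at most $\kappa$, and its class means are at least $\sqrt2-2\sqrt\kappa\ge1$ apart. Hence $\log(1/\nu(S))\ge\Lambda-2\eta$.

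*Applying Theorem 1.* The map from $X$ to $S$ is itself an encoder. Theorem 1(a) and data processing give $\nu(S)\ge\varepsilon/4$ and

$$I\ge\varepsilon\log\frac1{16\,\nu(S)}\ge\varepsilon(\Lambda-4\eta). \tag{11}$$

If $\beta\le1/\Lambda$, then (10) and (11) give $\log(1/\nu(S))\le\Lambda+10\eta$. If $\beta>1/\Lambda$, then $\nu(S)\ge\varepsilon/4$ gives $\log(1/\nu(S))\le\Lambda+\log(4\Lambda)\le\Lambda+2\eta$. By (2), passing from $\nu$ to NC increases the logarithm by an amount between $0$ and $2\eta$. ∎

## Appendix G. Proof of Proposition 1

**(a)** Assume $R<\infty$. Then the covariance $\Sigma_i$ of $P_i$ is nonsingular. Let $q_i^*=\mathcal N(\mu_i,\Sigma_i)$. Since $\log(q_i^*/q_i)$ is quadratic, replacing $q_i$ by $q_i^*$ lowers the class-$i$ term of $R$ by $\mathrm{KL}(q_i^*\|q_i)\ge0$. Next,

$$\mathrm{KL}(Q_x\|q_i^*)\ge\tfrac12(f(x)-\mu_i)^\top\Sigma_i^{-1}(f(x)-\mu_i)\ge\frac{\|f(x)-\mu_i\|^2}{2V_i}.$$

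If $x$ is not assigned to class $i$, this is at least $\Delta_i^2/(8V_i)\ge1/(8N)$. Averaging proves the claim.

**(b)** After an affine change of $Z$, we have $Q_0=\mathcal N(0,s_0^2)$ and $Q_1=\mathcal N(\rho,s_1^2)$ with $\rho\in\{0,1\}$. With the optimal $q_i^*$, the rate is

$$R^*=\tfrac14\log(1+\varepsilon v_0)+\tfrac14\log(1+\varepsilon v_1),\qquad v_i=\frac{s_{1-i}^2+(1-\varepsilon)\rho^2}{s_i^2}-1\ge-1.$$

A near-minimizer has $R^*\le R\le R^*+\varepsilon$.

Let $h_2$ be the binary entropy. Put $E=H(Y|Z)-h_2(\varepsilon)=I(X;Y|Z)$ and $\omega=\int\min(dQ_0,dQ_1)$. Then

$$\omega\,\big(\log2-h_2(\varepsilon)\big)\ \le\ E\ \le\ H(X|Z)\ \le\ \int\sqrt{dQ_0\,dQ_1}.$$

For the left inequality, let $\alpha\le\frac12$ be the smaller posterior probability of $X$ given $Z$. Then $\mathbb E\alpha=\omega/2$, and concavity gives $h_2(\varepsilon+\alpha(1-2\varepsilon))-h_2(\varepsilon)\ge2\alpha(\log2-h_2(\varepsilon))$. The right inequality follows from $h_2(\alpha)\le2\sqrt{\alpha(1-\alpha)}$.

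The choice $\rho=1$, $s_0^2=s_1^2=1/(8\Lambda)$ has $R^*\le4\varepsilon\Lambda$ and $E\le e^{-\Lambda}=\varepsilon/\beta$. So every near-minimizer has $R+\beta E\le4\varepsilon\Lambda+2\varepsilon$. Since $\varepsilon\Lambda\to0$ and $v_i\ge-1$, it follows that

$$v_0+v_1\le(16+o(1))\Lambda,\qquad\omega=O(\Lambda e^{-\Lambda}). \tag{12}$$

In particular, $(\max_is_i/\min_is_i)^2=O(\Lambda)$.

Let $w=\rho/(s_0+s_1)$. The point $ws_0$ lies $w$ standard deviations from the mean of each $Q_i$. Integrating over the interval of radius $\min_is_i$ around it gives

$$\omega\ge\frac{2\min_is_i}{\sqrt{2\pi}\,\max_is_i}\,e^{-(w+1)^2/2}.$$

With (12), this yields $w^2\ge(2-o(1))\Lambda$. In particular, $\rho=1$.

Put $t_i=s_i\sqrt{8\Lambda}$. The bound on $w$ gives $t_0+t_1\le2+o(1)$, and (12) gives $t_0^{-2}+t_1^{-2}\le2+o(1)$. The function $t^{-2}+2t$ has its unique minimum $3$ at $t=1$ and diverges at $0$ and $\infty$. Hence $t_0,t_1\to1$.

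It follows that $v_i=(8+o(1))\Lambda$, and so $R=(4+o(1))\varepsilon\Lambda$. The class variances are $s_i^2(1+\varepsilon v_i)$ and the class means are $1-2\varepsilon$ apart. Therefore $\mathrm{NC}(Z)=(1+o(1))/(8\Lambda)$. ∎
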